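\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\rE}{{\mathbb E}}
\newcommand{\supp}{{\mathrm{supp}}}
\newcommand{\hb}{{\hat{\beta}}}
\newcommand{\bb}{{\bar{\beta}}}
\newcommand{\tb}{{\tilde{\beta}}}
\newcommand{\R}{{\mathbb R}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}

\title{A Short Proof of the Benefit of Group Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Huang and Zhang's recovery bound for group
Lasso under strong group sparsity. We minimize the group Lasso objective
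subject to a budget on the support, and show that the budget is never used up.
The argument needs no cone condition and no decomposition of the error vector.
It gives a smaller error bound under a weaker eigenvalue condition, and it
shows that the solution is unique and sparse.
\end{abstract}

\section{Introduction}

Consider least squares regression with a fixed $n \times p$ design matrix $X$,
whose columns are $\bx_1,\ldots,\bx_p$. We observe
\[
\by = X \bb + \epsilon ,
\]
where the random noise $\epsilon \in \R^n$ may have nonzero mean. The unknown
vector $\bb$ is sparse, meaning that $\supp(\bb)=\{i: \bb_i \neq 0\}$ has small
cardinality $\|\bb\|_0$.

When the nonzero coefficients fill a few known groups of variables, one expects
$\bb$ to be easier to estimate. Huang and Zhang \cite[Theorem 5.1]{HZ} made this
precise with a 2-norm error bound for group Lasso. The difficulty in proving it
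is that their assumptions control $X$ on sparse vectors only, whereas the
estimation error is not known in advance to be sparse. The aim of this paper is
to prove their theorem without ever estimating a dense vector.

\section{Strong Group Sparsity}

We keep the notation of \cite{HZ}. The groups $G_1,\ldots,G_m$ form a partition
of $\{1,\ldots,p\}$. Their sizes are $k_j=|G_j|$, and the largest size is $k_0$.
For $S \subset \{1,\ldots,m\}$, write $G_S=\cup_{j \in S} G_j$. For a set $F$ of
variables, $\beta_F$ and $X_F$ denote the corresponding entries of $\beta$ and
columns of $X$.

Given weights $\lambda_j>0$, a group Lasso estimator \cite{YL} is any solution of
\begin{equation}
\hb \in \arg\min_{\beta \in \R^p} Q(\beta), \qquad
Q(\beta)=\frac{1}{n}\|X\beta-\by\|_2^2+\sum_{j=1}^m \lambda_j \|\beta_{G_j}\|_2 .
\label{eq:gl}
\end{equation}
Its accuracy depends on two integers, which count the groups and the variables
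needed to cover the signal.

\begin{definition}[\cite{HZ}]
We call $\bb$ $(g,k)$ strongly group-sparse when its support lies in some $G_S$
with $|S| \leq g$ and $|G_S| \leq k$.
\end{definition}

\section{Related Work}

The proof in \cite{HZ} adapts the Lasso analyses of \cite{BRT,TZ}, and uses a
block decomposition familiar from \cite{CRT}. It takes four lemmas. The error is
placed in a cone; its groups are sorted and packed into blocks of nearly equal
size; the interaction between blocks is bounded; and the leading part and the
tail are estimated separately.

The later error bounds for (group) Lasso that we know mostly keep this outline.
The short argument in \cite{LPGT} assumes a restricted eigenvalue condition on
the whole cone. To obtain the theorem of \cite{HZ} in that way, one must still
derive this condition from sparse eigenvalues, which is the main work. Cai and
Zhang \cite{CZ} replace the blocks by a convex combination of sparse vectors;
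see \cite{CL,RV} for group versions. This route needs a representation lemma for
polytopes, in addition to the cone and the split into head and tail. The recent
Lasso analysis in \cite{RZ}, which also covers the sparsity-constrained Lasso,
is based on a head and a tail as well. The papers \cite{CZ,RZ} reach sharp
restricted isometry thresholds, which we do not attempt.

Closest to our approach is the work of C.-H.~Zhang and Jian Huang \cite{ZH}.
They first bound the number of variables selected along the Lasso path, and then
deduce an error bound. Wei and Huang \cite{WH} extend this to groups. These
proofs involve inverse Gram matrices, projections, and noise bounds that are
uniform over submodels. The theorem in \cite{WH} requires a penalty that grows
with the sparsity level and with the ratio of group sizes, so it does not give
the bound of \cite{HZ}. Sparsity has also been propagated along the iterates of
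an algorithm \cite{XZ,ZLZ}, and sparsity or low rank has been deduced from null
space or cone estimates \cite{FTZ,McRae}.

Our ingredients come from this literature. Counting active groups through the
size of the gradient is standard \cite{ZH,BRT,LPGT}, and the shifted gradient
that we count with corresponds to a proximal gradient step, as in \cite{XZ}.
Leaving room for one more variable is an idea found in \cite{ZH,ZLZ}. Solving a
restricted problem and then checking strict dual feasibility is Wainwright's
primal-dual witness method \cite{W}. The fact that an unsaturated constraint
certifies global optimality is familiar from active set and low-rank methods
\cite{JBAS,RZ}.

What we add is a choice of witness that lets these ingredients prove the theorem
directly: the best vector over {\em all} supports that contain the true groups
and fit the budget. Its error is sparse by construction, so both of the estimates
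we need concern a single well-conditioned submatrix of $X^\top X$. There is no
path or algorithm to follow, and uneven group sizes need no special treatment.

\section{Assumptions}

Let $P_j$ be the orthogonal projection onto the column space of $X_{G_j}$, so
that $\|P_j v\|_2=\|(X_{G_j}^\top X_{G_j})^{-1/2}X_{G_j}^\top v\|_2$. The first
two assumptions are those of \cite{HZ}. They control the fluctuation and the
mean of the noise.

\begin{assumption}[Group noise condition] \label{as:noise}
For some $a,b \geq 0$, every $j$ and every $\eta \in (0,1)$, the inequality
\[
\|P_j(\epsilon-\rE\epsilon)\|_2 \leq a\sqrt{k_j}+b\sqrt{-\ln\eta}
\]
has probability larger than $1-\eta$.
\end{assumption}

\begin{assumption}[Group approximation error condition] \label{as:approx}
For some $\delta a,\delta b \geq 0$ and every $j$,
\[
\|P_j \rE\epsilon\|_2/\sqrt{n} \leq \sqrt{k_j}\,\delta a+\delta b .
\]
\end{assumption}

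The third assumption concerns the design.

\begin{definition}
Let $\rho_-(F)$ and $\rho_+(F)$ be the smallest and largest eigenvalues of
$X_F^\top X_F/n$. For an integer $1 \leq s \leq p$, put
\[
\rho_-(s)=\min_{|G_T| \leq s}\rho_-(G_T), \qquad
\rho_+(s)=\max_{|G_T| \leq s}\rho_+(G_T) ,
\]
where $T$ ranges over nonempty sets of groups.
\end{definition}

\begin{assumption}[Group sparse eigenvalue condition] \label{as:eigen}
For some $s,c>0$, we have $\rho_-(s)>0$ and
\[
\frac{\rho_+(s)-\rho_-(s)}{\rho_-(s)} \leq c .
\]
\end{assumption}

The corresponding assumption in \cite{HZ} is
\begin{equation}
\frac{\rho_+(s)-\rho_-(2s)}{\rho_-(s)} \leq c .
\label{eq:hz-eigen}
\end{equation}
It implies Assumption~\ref{as:eigen} with the same $s$ and $c$, because
$\rho_-(2s) \leq \rho_-(s)$.

\section{Main Results}

We prove the recovery bound in the following form. The complete proof is in
Appendices~\ref{app:lemma} and~\ref{app:thm}.

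\begin{theorem} \label{thm:main}
Let Assumptions~\ref{as:noise}, \ref{as:approx} and~\ref{as:eigen} hold, and fix
$\eta \in (0,1)$. Set $\lambda_j=(A\sqrt{k_j}+B)/\sqrt{n}$, where $A$ and $B$ may
be chosen after seeing $\by$. On an event of probability larger than $1-\eta$,
the conditions
\begin{itemize}
\item $A \geq 4\max_j \rho_+(G_j)^{1/2}(a+\delta a\sqrt{n})$,
\item $B \geq 4\max_j \rho_+(G_j)^{1/2}(b\sqrt{\ln(m/\eta)}+\delta b\sqrt{n})$,
\item $\bb$ is $(g,k)$ strongly group-sparse,
\item $s \geq k+k_0$,
\item with $\ell=s-(k+k_0)+1$ and $g_\ell=\min\{|S|: |G_S| \geq \ell\}$,
\begin{equation}
18c^2(kA^2+gB^2) < \ell A^2+g_\ell B^2 ,
\label{eq:cond}
\end{equation}
\end{itemize}
imply that (\ref{eq:gl}) has a unique solution $\hb$, that
$\|\hb\|_0 \leq s-k_0$, and that
\[
\|\hb-\bb\|_2 \leq \frac{\sqrt{4.5}}{2\rho_-(s)\sqrt{n}}\sqrt{kA^2+gB^2} .
\]
\end{theorem}

This contains Theorem 5.1 of \cite{HZ}. That theorem assumes
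(\ref{eq:hz-eigen}), the same first four conditions, and
\begin{equation}
c^2 \leq \frac{\ell A^2+g_\ell B^2}{72(kA^2+gB^2)} ,
\label{eq:hz-cond}
\end{equation}
which implies (\ref{eq:cond}). Its conclusion is
\begin{equation}
\|\hb-\bb\|_2 \leq
\frac{\sqrt{4.5}}{\rho_-(s)\sqrt{n}}(1+0.25c^{-1})\sqrt{kA^2+gB^2} ,
\label{eq:hz-bound}
\end{equation}
a bound more than twice as large as ours.

One sign in this comparison needs comment. The statement in \cite{HZ} prints
$\ell=s-(k-k_0)+1$. The value used in its proof (Lemma D.4 there) and in its
Corollary 5.1 is $\ell=s-(k+k_0)+1$, as above. The next result confirms that the
printed sign is a misprint, since no proof can cover it in general. For even
group sizes, our argument covers it too.

\begin{proposition} \label{prop:sign}
Replace $\ell$ by $\ell'=s-(k-k_0)+1$ in (\ref{eq:hz-cond}), and keep the other
hypotheses of \cite[Theorem 5.1]{HZ}. If all groups have the same size, then the
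conclusions of Theorem~\ref{thm:main} still hold. For uneven group sizes,
(\ref{eq:hz-bound}) can fail by an arbitrarily large factor.
\end{proposition}

\section{Conclusion}

The recovery bound for group Lasso follows from two facts about the minimizer of
its objective under a support budget:
\begin{itemize}
\item Its error is sparse, and therefore small.
\item A small error activates few groups, and therefore leaves room in the
budget.
\end{itemize}
A minimizer with room to spare is the group Lasso solution itself. This is why
eigenvalues of order $s$ suffice, and why no tail term appears in the bound.

\begin{thebibliography}{99}

\bibitem{BRT} P.~Bickel, Y.~Ritov and A.~Tsybakov.
Simultaneous analysis of Lasso and Dantzig selector.
{\em Ann. Statist.}, 37:1705--1732, 2009.

\bibitem{CZ} T.~T. Cai and A.~Zhang.
Sparse representation of a polytope and recovery of sparse signals and low-rank
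matrices. {\em IEEE Trans. Inform. Theory}, 60:122--132, 2014.

\bibitem{CRT} E.~Cand\`es, J.~Romberg and T.~Tao.
Stable signal recovery from incomplete and inaccurate measurements.
{\em Comm. Pure Appl. Math.}, 59:1207--1223, 2006.

\bibitem{CL} W.~Chen and Y.~Li.
The high order block RIP condition for signal recovery. arXiv:1610.06294, 2016.

\bibitem{FTZ} S.~Foucart, E.~Tadmor and M.~Zhong.
On the sparsity of LASSO minimizers in sparse data recovery.
arXiv:2004.04348, 2020.

\bibitem{HZ} Junzhou Huang and Tong Zhang.
The benefit of group sparsity. {\em Ann. Statist.}, 38:1978--2004, 2010.
Statements and numbering are quoted from arXiv:0901.2962.

\bibitem{JBAS} M.~Journ\'ee, F.~Bach, P.-A. Absil and R.~Sepulchre.
Low-rank optimization on the cone of positive semidefinite matrices.
{\em SIAM J. Optim.}, 20:2327--2351, 2010.

\bibitem{LPGT} K.~Lounici, M.~Pontil, S.~van de Geer and A.~Tsybakov.
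Oracle inequalities and optimal inference under group sparsity.
{\em Ann. Statist.}, 39:2164--2204, 2011.

\bibitem{McRae} A.~D. McRae.
Low solution rank of the matrix LASSO under RIP with consequences for
rank-constrained algorithms. arXiv:2404.12828, 2024.

\bibitem{RV} S.~Ranjan and M.~Vidyasagar.
Tight performance bounds for compressed sensing with conventional and group
sparsity. arXiv:1606.05889, 2016.

\bibitem{W} M.~J. Wainwright.
Sharp thresholds for high-dimensional and noisy sparsity recovery using
$\ell_1$-constrained quadratic programming (Lasso).
{\em IEEE Trans. Inform. Theory}, 55:2183--2202, 2009.

\bibitem{WH} F.~Wei and Jian Huang.
Consistent group selection in high-dimensional linear regression.
{\em Bernoulli}, 16:1369--1384, 2010.

\bibitem{XZ} L.~Xiao and T.~Zhang.
A proximal-gradient homotopy method for the sparse least-squares problem.
arXiv:1203.3002, 2012.

\bibitem{YL} M.~Yuan and Y.~Lin.
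Model selection and estimation in regression with grouped variables.
{\em J. Roy. Statist. Soc. B}, 68:49--67, 2006.

\bibitem{ZH} C.-H. Zhang and Jian Huang.
The sparsity and bias of the Lasso selection in high-dimensional linear
regression. {\em Ann. Statist.}, 36:1567--1594, 2008.

\bibitem{RZ} R.~Y. Zhang.
Sharp restricted isometry thresholds for global minima of rank-restricted matrix
LASSO. arXiv:2608.29018, 2026.

\bibitem{TZ} T.~Zhang.
Some sharp performance bounds for least squares regression with $L_1$
regularization. {\em Ann. Statist.}, 37:2109--2144, 2009.

\bibitem{ZLZ} T.~Zhao, H.~Liu and T.~Zhang.
Pathwise coordinate optimization for sparse learning: algorithm and theory.
arXiv:1412.7477, 2014.

\end{thebibliography}

\appendix

\section{Technical Lemma} \label{app:lemma}

The lemma below is deterministic. For a set $E$ of groups, write
$\Lambda(E)=(\sum_{j \in E}\lambda_j^2)^{1/2}$.

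\begin{lemma} \label{lem:main}
Let Assumption~\ref{as:eigen} hold, let all $\lambda_j>0$, and let
$\supp(\bb) \subset G_S$ with $|G_S| \leq s$. Suppose that
\begin{itemize}
\item[(i)] $w=2X^\top\epsilon/n$ satisfies $\|w_{G_j}\|_2 \leq \lambda_j/2$ for
all $j$;
\item[(ii)] every $T \supset S$ with $\Lambda(T \setminus S) \leq 3c\Lambda(S)$
has $|G_T| \leq s-k_0$.
\end{itemize}
Then (\ref{eq:gl}) has a unique solution $\hb$, with $\|\hb\|_0 \leq s-k_0$ and
$\|\hb-\bb\|_2 \leq 3\Lambda(S)/(4\rho_-(s))$.
\end{lemma}

\begin{proof}
Call a set $T$ of groups {\em admissible} if $T \supset S$ and $|G_T| \leq s$.
Let $\tb$ minimize $Q$ among all vectors supported in $G_T$ for some admissible
$T$. It exists because $Q$ is continuous and coercive, and these vectors form a
finite union of subspaces. Put $r=2X^\top(\by-X\tb)/n$. For any admissible $T$
with $\supp(\tb) \subset G_T$, optimality of $\tb$ in the coordinates $G_T$ gives
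\begin{equation}
\|r_{G_j}\|_2 \leq \lambda_j \quad \text{for } j \in T, \qquad
r_{G_j}=\lambda_j \tb_{G_j}/\|\tb_{G_j}\|_2 \quad \text{if } \tb_{G_j} \neq 0 .
\label{eq:kkt}
\end{equation}
To fix $T$, start from the admissible set $S \cup \{j: \tb_{G_j} \neq 0\}$, and
add groups with $\|r_{G_j}\|_2 \geq \lambda_j$ until no more can be added without
losing admissibility.

Write $u=\tb-\bb$, $M=X^\top X/n$ and $\rho=\rho_-(s)$. Then $u$ is supported in
$G_T$, and $2Mu=w-r$. Moreover,
\begin{equation}
\text{for } j \in T \setminus S: \quad \|r_{G_j}\|_2=\lambda_j,
\ \text{ and $u_{G_j}=\tb_{G_j}$ is a nonnegative multiple of $r_{G_j}$.}
\label{eq:align}
\end{equation}

\medskip\noindent{\em The error is small.}
By (i) and (\ref{eq:align}), $u_{G_j}^\top(w-r)_{G_j} \leq 0$ for
$j \in T \setminus S$. Using (i) and (\ref{eq:kkt}) on $S$, we get
\begin{equation}
2\rho\|u\|_2^2 \leq 2u^\top Mu=u^\top(w-r)
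\leq \frac{3}{2}\sum_{j \in S}\lambda_j\|u_{G_j}\|_2
\leq \frac{3}{2}\Lambda(S)\|u\|_2 .
\label{eq:error}
\end{equation}
Hence $\|u\|_2 \leq 3\Lambda(S)/(4\rho)$.

\medskip\noindent{\em The budget is not used up.}
Consider $2(M-\rho I)u=w-(r+2\rho u)$. By (i) and (\ref{eq:align}), its
restriction to each group $j \in T \setminus S$ has norm at least $\lambda_j/2$.
The principal submatrix of $M-\rho I$ on $G_T$ has eigenvalues in $[0,c\rho]$, so
\begin{equation}
\Lambda(T \setminus S) \leq 4\|((M-\rho I)u)_{G_T}\|_2
\leq 4c\rho\|u\|_2 \leq 3c\Lambda(S) .
\label{eq:size}
\end{equation}
By (ii), $|G_T| \leq s-k_0$. Any one further group would still fit, so the
construction of $T$ forces $\|r_{G_j}\|_2<\lambda_j$ for all $j \notin T$.

\medskip\noindent{\em The vector $\tb$ is the unique solution.}
By (\ref{eq:kkt}), $r^\top\tb=\sum_j\lambda_j\|\tb_{G_j}\|_2$. Expanding the
square therefore gives, for every $\beta \in \R^p$,
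\[
Q(\beta)-Q(\tb)=\frac{1}{n}\|X(\beta-\tb)\|_2^2
+\sum_{j=1}^m\left(\lambda_j\|\beta_{G_j}\|_2-r_{G_j}^\top\beta_{G_j}\right) .
\]
Every term is nonnegative. If all of them vanish, then $\beta$ is supported in
$G_T$ and $X(\beta-\tb)=0$, so $\beta=\tb$ because $\rho>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}} \label{app:thm}

Apply Assumption~\ref{as:noise} at level $\eta/m$, take a union bound, and add
Assumption~\ref{as:approx}. With probability larger than $1-\eta$,
\[
\|P_j\epsilon\|_2 \leq (a+\delta a\sqrt{n})\sqrt{k_j}
+b\sqrt{\ln(m/\eta)}+\delta b\sqrt{n} \quad \text{for all } j .
\]
This event does not depend on $A$ or $B$. Since
$\|X_{G_j}^\top\epsilon\|_2 \leq \sqrt{n\rho_+(G_j)}\,\|P_j\epsilon\|_2$, on this
event the first two conditions give hypothesis (i) of Lemma~\ref{lem:main}. All
$\lambda_j$ are positive, because (\ref{eq:cond}) excludes $A=B=0$.

Choose $S$ with $\supp(\bb) \subset G_S$, $|S| \leq g$ and $|G_S| \leq k$. Then
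$n\Lambda(S)^2 \leq 2(kA^2+gB^2)$. If $T \supset S$ and $|G_T|>s-k_0$, then
$E=T \setminus S$ has $|G_E| \geq \ell$, and hence $|E| \geq g_\ell$. Thus
\begin{equation}
n\Lambda(E)^2 \geq |G_E|A^2+|E|B^2 > 18c^2(kA^2+gB^2) \geq 9c^2 n\Lambda(S)^2 ,
\label{eq:count}
\end{equation}
which proves hypothesis (ii). The lemma now gives uniqueness, sparsity, and
\[
\|\hb-\bb\|_2 \leq \frac{3}{4\rho_-(s)}\sqrt{\frac{2(kA^2+gB^2)}{n}}
=\frac{\sqrt{4.5}}{2\rho_-(s)\sqrt{n}}\sqrt{kA^2+gB^2} .
\]

\section{Proof of Proposition~\ref{prop:sign}}

Suppose first that all groups have size $k_0$. Only the strict inequality in
(\ref{eq:count}) has to be checked again. The set $E$ is nonempty because
$\ell \geq 1$. Hence $\ell'=\ell+2k_0 \leq 3|G_E|$ and
$g_{\ell'}=\lceil \ell'/k_0 \rceil \leq 3|E|$. It follows that
\[
|G_E|A^2+|E|B^2 \geq (\ell'A^2+g_{\ell'}B^2)/3 \geq 24c^2(kA^2+gB^2)
> 18c^2(kA^2+gB^2) .
\]

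For the counterexample, let $k_0=15000$ and $n=p=2k_0+2$. The first $k_0+2$
variables are singleton groups, and the last $k_0$ variables form one group. Take
$\bx_2,\ldots,\bx_p$ orthogonal with norm $\sqrt{n}$, and $\bx_1=(\bx_2+\bx_p)/3$.
With $e_i$ denoting the coordinate vectors and $t>0$, set
\[
\bb=te_1, \quad \epsilon=0, \quad a=b=\delta a=\delta b=0, \quad k=g=1, \quad
s=k_0+1, \quad A=0, \quad B=\sqrt{n} .
\]
A union of groups with at most $s$ variables cannot contain all of $1$, $2$ and
$p$. Its normalized Gram matrix is therefore the direct sum of an identity matrix
and a principal submatrix of
\[
\begin{pmatrix} 2/9 & 1/3 \\ 1/3 & 1 \end{pmatrix} .
\]
This matrix has trace $11/9$ and determinant $1/9$, so its eigenvalues lie in
$[1/11,11/9]$. Thus (\ref{eq:hz-eigen}) holds with $c=14$. Also $\ell'=2k_0+1$
and $g_{\ell'}=k_0+2 \geq 72c^2$, so all the hypotheses hold.

Every $\lambda_j$ equals $1$, so any solution of (\ref{eq:gl}) satisfies
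\[
|\hb_1| \leq Q(\hb) \leq Q\bigl(t(e_2+e_p)/3\bigr)=2t/3 .
\]
Hence $\|\hb-\bb\|_2 \geq t/3$, while the right side of (\ref{eq:hz-bound}) does
not depend on $t$.

\end{document}
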